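# Tree Ensembles Extrapolate: Sharp Rates for Partial Dependence Functions under Bounded Odds Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial dependence (PD) functions and interventional SHAP values evaluate a model at hybrid points, which combine the features of two observations. With dependent features in high dimensions, almost all hybrid points can lie where there is no data, so an accurate model can have wrong explanations. We determine how far this can go for tree ensembles. Assume that the odds ratio between each single feature and all the others is at most $K$. If two ensembles, bounded by one and with $L$ leaves in total, have mean squared difference $\varepsilon$ on the data distribution, then all their PD functions agree in $L^1$ up to $O(L^{24}\varepsilon^\theta)$, where $\theta=\min\{1/2,\,2/(K+1)\}$. The bound involves neither the depth nor the number of features $d$, and $\theta$ is optimal.

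When the regression function is such an ensemble, least squares followed by `FastPD` estimates all ground truth PD functions at rate $n^{-\theta+o(1)}$, provided that $L$ and $\log d$ are $n^{o(1)}$. This is minimax once $L$ and $d$ exceed about $2\log^2 n$, so the parametric exponent ends exactly at $K=3$. For SHAP values, the optimal exponent has order $1/\log K$ for large $K$, instead of $1/K$.

## 1 Introduction

Tree ensembles are routinely interpreted through PD functions (Friedman, 2001) and quantities built from them, such as interventional SHAP values (Lundberg et al., 2020) and the functional decomposition of Hiabu et al. (2023). The `FastPD` algorithm of Liu et al. (2025) computes the empirical PD functions of moderately deep trees in time linear in the sample size. Later work has reduced the cost further (Wettenstein et al., 2026).

These algorithms describe the fitted model. Often the actual target is the regression function behind it. Liu et al. (2025) show that `FastPD` is consistent for this ground truth if the model converges *uniformly*, and the stability bounds of Lin et al. (2023) also use uniform distances. Training and validation, however, only control the error on the data distribution. Liu et al. single out the resulting extrapolation as a key open challenge. It is a long-standing objection to PD-based explanations (Hooker, 2007; Hooker et al., 2021), the motivation for accumulated local effects (Apley and Zhu, 2020), and the basis of adversarial attacks (Slack et al., 2020).

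Guarantees beyond bounded density ratios are known for some model classes:

- additive models under Gaussian or discrete features (Dong and Ma, 2023);
- bilinear models under block-structured shifts (Simchowitz et al., 2023);
- polynomials of low degree (Klivans and Meka, 2017; Kalavasis et al., 2024), with constants exponential in the degree.

Closest in technique are Awasthi et al. (2013). They bound from below the probability that a sparse polynomial is nonzero, under distributions on the hypercube with log-Lipschitz mass function. A recent preprint (arXiv:2612.43029) relates prediction error to global importance scores. To our knowledge, no earlier result bounds the PD error of deep ensembles under dependent features without an exponential cost in the depth or the dimension.

### 1.1 Contribution

We assume only that the dependence between *one* feature and the rest is bounded. This allows the hybrid points to be asymptotically disjoint from the data. Under this assumption, we prove that the test error of a tree ensemble controls all its PD functions, at a cost polynomial in the number of leaves and with the best possible exponent. The main tool is a sharp inequality for tree ensembles under general covariate shift.

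We then obtain the minimax exponent for ground truth PD functions over ensembles of subpolynomial size, and we show that SHAP values can be estimated strictly faster whenever $K>3$.

Section 2 describes the problem and the assumption. Section 3 states the inequalities, and Section 4 treats estimation. All proofs are in the Appendix.

### 1.2 Notation

Let $[d]=\{1,\dots,d\}$ and $\overline S=[d]\setminus S$. A *box* in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ is a product of measurable sets, which we call its sides. An *$L$-sum* is a linear combination of at most $L$ indicators of boxes.

An ensemble of axis-aligned trees with $L$ leaves in total is an $L$-sum, whatever its depth. So is the difference of two ensembles with $L$ leaves between them. The square of an $L$-sum is an $L^2$-sum.

The features have distribution $P$. Unless stated otherwise, $X$ and $Z$ are independent draws from $P$, and $\|g\|_s=(\mathbb E|g(X)|^s)^{1/s}$.

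## 2 Motivation: Extrapolation in PD-Based Explanations

The PD functions of $m:\mathcal X\to\mathbb R$ are $v_S^m(x_S)=\mathbb E[m(x_S,Z_{\overline S})]$. In the integral form of Owen (1972), the SHAP values are

$$
\phi_k^m(x)=\int_0^1\sum_{S\subseteq[d]\setminus\{k\}}t^{|S|}(1-t)^{d-1-|S|}\big(v^m_{S\cup\{k\}}(x_{S\cup\{k\}})-v^m_S(x_S)\big)\,dt. \tag{1}
$$

Both are linear in $m$. The explanation error of a model $\hat m$ for a target $m^*$ is therefore the explanation of $f=\hat m-m^*$. If $Q_S$ denotes the law of the hybrid point $(X_S,Z_{\overline S})$, then

$$
\|v_S^f\|_1\le \mathbb E_{Q_S}|f|. \tag{2}
$$

Validation controls $\|f\|_2$, which is an average under $P$. In general, this says nothing about (2).

**Example 2.1 (Accurate predictions, wrong explanations).** Let $d=2N$, and let $(X_i,X_{N+i})$, $i\in[N]$, be independent pairs of uniform signs with correlation $\gamma\in(0,1)$. Put $S=[N]$ and $T(x)=N^{-1}\sum_i x_ix_{N+i}$.

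1. For $f=\mathbb 1(T\le0)$, Hoeffding's inequality gives $\|f\|_2^2\le e^{-N\gamma^2/2}$, while $v_S^f\ge1/2$ everywhere. Telling $f$ from zero takes exponentially many observations, although their PD functions differ by a constant.
2. The function $f=T-\gamma$ is a tree ensemble with $4N$ leaves. It has $\|f\|_2\le N^{-1/2}$ and $v_S^f=-\gamma$. Hence any bound for ensembles must contain a power of the number of leaves.

### 2.1 How Much Dependence Is Allowed?

Let $\tau_k$ be the map on $\mathcal X\times\mathcal X$ that exchanges the $k$-th coordinates of its two arguments.

**Definition 2.2.** Let $K\ge1$. Distributions $P$ and $Q$ are *$K$-comparable* if

$$
(P\otimes Q)\circ\tau_k^{-1}\le K\,(P\otimes Q)\qquad\text{for all }k\in[d].
$$

We say that $P$ has *$K$-overlap* if it is $K$-comparable with itself.

For a positive density $p$, the overlap condition bounds an odds ratio:

$$
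\frac{p(z_k\mid x_{-k})\,/\,p(x_k\mid x_{-k})}{p(z_k\mid z_{-k})\,/\,p(x_k\mid z_{-k})}\le K .
$$

The case $K=1$ is independence. The following distributions have $K$-overlap with $K$ independent of $d$.

- Binary features whose conditional probabilities, given all other features, lie in $[\eta,1-\eta]$. Here $K=((1-\eta)/\eta)^2$.
- Densities proportional to $\prod_kp_k(x_k)\exp\sum_{k<l}\psi_{kl}(x_k,x_l)$, where the sup norms of the potentials involving any one feature sum to at most $\beta$. Here $K=e^{4\beta}$.
- An *arbitrary* distribution on $[0,1]^d$, observed with independent Laplace noise of scale $\sigma$ in each coordinate. Here $K=e^{2/\sigma}$.

No mixing, unimodality or graph structure is required. Example 2.1 has $K=((1+\gamma)/(1-\gamma))^2$, so overlap by itself does not prevent extrapolation errors. Exchanging coordinates one at a time gives $Q_S\le K^{|S|}P$, which is useful only for small $S$.

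## 3 From Prediction Error to Explanation Error

Throughout, let

$$
\kappa=\log_2(K+1),\qquad c_K=\max\{4,\kappa\},
$$

$$
\theta_{\rm PD}=\min\Big\{\frac12,\frac2{K+1}\Big\},\qquad \theta_{\rm SH}=\min\Big\{\frac12,\frac1\kappa\Big\}.
$$

**Table 1.** Bounds on the $L^1$ explanation error for $|f|\le1$ and $\varepsilon=\|f\|_2^2$.

| Source | Target | Bound | Requires |
|---|---|---|---|
| Liu et al. (2025) | $v_S$ | $\Vert f\Vert_\infty$ | uniform convergence |
| Change of measure | $v_S$ | $K^{\lvert S\rvert}\varepsilon^{1/2}$ | $K$-overlap |
| Theorem 3.2 | every $v_S$ | $L^{24}\varepsilon^{\theta_{\rm PD}}$ | $K$-overlap, $f$ an $L$-sum |
| Theorem 3.3 | every $\phi_k$ | $(K+1)L^{2c_K}\varepsilon^{\theta_{\rm SH}}$ | $K$-overlap, $f$ an $L$-sum |

### 3.1 General Covariate Shift

**Theorem 3.1 (Extrapolation of tree ensembles).** *If $P$ and $Q$ are $K$-comparable and $f$ is an $L$-sum, then*

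$$
\mathbb E_Q|f|^{1/K}\le L^4\,(\mathbb E_P|f|)^{1/K}.
$$

*The exponent $1/K$ cannot be increased, even for $L=1$ and with a larger constant.*

The inequality is homogeneous in $f$. It places no condition on the leaf values and allows arbitrary cancellation between trees. In the language of Hanneke and Kpotufe (2019), it provides a dimension-free transfer exponent.

The proof removes one feature at a time. A change of measure would lose a constant factor at each step. We avoid this loss by counting boxes. If few boxes distinguish two values of the feature, then the two restrictions of $f$ differ by a short sum, which is small by induction. If many boxes distinguish them, then one restriction is itself a shorter sum. A two-point inequality shows that one of these gains always pays for the shift.

The term counting follows the idea of Awasthi et al. (2013). The use of exponents below one and of a two-point inequality is modelled on reverse hypercontractivity (Borell, 1982; Mossel et al., 2013).

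### 3.2 PD Functions

Hybrid points are special, because $Q_S$ shares two marginals with $P$. Applying Theorem 3.1 on each side of the split and interpolating improves $1/K$ to $2/(K+1)$.

**Theorem 3.2 (Stability of PD functions).** *Let $P$ have $K$-overlap and let $f$ be an $L$-sum. Then, for every $S\subseteq[d]$,*

$$
\mathbb E_{Q_S}|f|^{4/(K+1)}\le L^{24}\,\|f\|_2^{4/(K+1)}. \tag{3}
$$

*If also $|f|\le B$, then*

$$
\max_{S\subseteq[d]}\|v_S^f\|_1\le L^{24}B\,(\|f\|_2/B)^{2\theta_{\rm PD}}. \tag{4}
$$

*Neither exponent can be increased, even for single trees and with $L^{24}$ replaced by any polynomial in the number of leaves.*

The theorem applies to any two ensembles, however they were trained. If their predictions agree closely enough on the data distribution, then so do all $2^d$ PD functions. If $m^*$ is only within $\eta$ of an ensemble $\bar m$ in sup norm, one applies (4) to $\hat m-\bar m$ and adds $\eta$ to both errors.

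### 3.3 SHAP Values

By (1), Theorem 3.2 also controls SHAP values. However, (1) involves random splits of the features rather than the worst split, and this gives a much better exponent. Let $H_t$ be the law of $(X_{\mathbf S},Z_{\overline{\mathbf S}})$, where $\mathbf S$ contains each feature independently with probability $t$.

**Theorem 3.3 (Stability of SHAP values).** *Let $P$ have $K$-overlap and let $f$ be an $L$-sum. Then, for every $t\in[0,1]$,*

$$
\mathbb E_{H_t}|f|^{2/\kappa}\le L^{2c_K}\|f\|_2^{2/\kappa}. \tag{5}
$$

*If also $|f|\le B$, then*

$$
\max_{k\in[d]}\|\phi_k^f\|_1\le (K+1)L^{2c_K}B\,(\|f\|_2/B)^{2\theta_{\rm SH}}. \tag{6}
$$

## 4 Estimation of Ground Truth PD Functions

Let $\mathcal M_L$ be the set of ensembles of axis-aligned binary trees on $\mathbb R^d$ that have at most $L$ leaves in total and take values in $[-1,1]$. We observe $n\ge4$ iid pairs $(X^{(i)},Y^{(i)})$, and we assume that:

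- $P$ has $K$-overlap;
- $|Y|\le1$;
- $\mathbb E[Y\mid X]=m^*(X)$ for some $m^*\in\mathcal M_L$.

Let $\hat m$ be a least squares estimator over $\mathcal M_L$. With the training features as background sample, `FastPD` returns

$$
\hat v_S(x_S)=\frac1n\sum_{i=1}^n\hat m\big(x_S,X^{(i)}_{\overline S}\big).
$$

Let $\hat\phi_k$ be obtained from these functions through (1), and put $\varepsilon_n=L\log(2dL)\log(n)/n$.

**Theorem 4.1 (Minimax rates).** *There are absolute constants $C,c>0$ and constants $C_K$, depending only on $K$, such that the following hold.*

*(i) For every distribution as above,*

$$
\mathbb E\max_S\|\hat v_S-v_S^{m^*}\|_1\le CL^{24}\varepsilon_n^{\theta_{\rm PD}},
\qquad
\mathbb E\max_k\|\hat\phi_k-\phi_k^{m^*}\|_1\le C_KL^{2c_K}\varepsilon_n^{\theta_{\rm SH}}.
$$

*(ii) Suppose that $\min\{L,d\}\ge2\lceil\log^2n\rceil+1$. Then all estimators $\tilde v_S$ and $\tilde\phi_k$, even if they know $P$, satisfy*

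$$
\sup\mathbb E\max_S\|\tilde v_S-v_S^{m^*}\|_1\ge c\,n^{-\theta_{\rm PD}},
\qquad
\sup\mathbb E\max_k\|\tilde\phi_k-\phi_k^{m^*}\|_1\ge c\,n^{-7/\kappa},
$$

*where the suprema are over all distributions as above.*

For fixed $K$, part (i) shows that $\mathrm{poly}(L/\eta)\cdot\mathrm{polylog}(d)$ observations suffice to recover all PD functions to accuracy $\eta$. By Example 2.1, general bounded models require $e^{\Omega(d)}$ observations for every $K>1$.

Now suppose that $L$ and $\log d$ are $n^{o(1)}$ and that the condition in (ii) holds. Then the minimax rate for PD functions is

$$
n^{-1/2+o(1)}\quad\text{if }K\le3,\qquad\qquad n^{-2/(K+1)+o(1)}\quad\text{if }K>3.
$$

Since $\kappa<(K+1)/2$ for $K>3$, SHAP values are then strictly easier to estimate. For $K=255$, the exponent is $1/128$ for PD functions and at least $1/8$ for SHAP values.

## 5 Discussion

Under $K$-overlap, small prediction error identifies the explanations of a tree ensemble at a polynomial rate, even when almost all hybrid points are far from the data. No correction for extrapolation can improve the exponent that least squares and `FastPD` attain for PD functions.

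The results also separate two kinds of explanation. `FastPD` delivers all PD functions at about the computational cost of SHAP values, but under strong dependence the high-order PD functions need far more data. Low-order PD functions are unaffected, since $Q_S\le K^{|S|}P$.

Several limitations remain.

- We have not optimized the powers of $L$, which are too large for numerical certificates.
- The SHAP exponent for large $K$ is determined only up to a factor of seven.
- The target must be a tree ensemble or uniformly close to one. For classifiers this refers to the margin, since Example 2.1 rules out thresholded outputs.
- Correlated Gaussian features have unbounded odds ratios and are covered only after truncation.
- Least squares over $\mathcal M_L$ is not an efficient procedure. Theorems 3.2 and 3.3, however, apply to the output of any tree learner.

---

# Supplementary Material

## A Proofs

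### A.1 Preliminaries

**Reduction to finite spaces.** The sides of the boxes in an $L$-sum generate a finite partition of each $\mathcal X_k$. Replacing each coordinate by the label of its cell preserves comparability and all the expectations in Theorems 3.1–3.3. We may therefore assume that $\mathcal X$ is finite. Comparability then reads

$$
P(z_k,x_{-k})\,Q(x_k,z_{-k})\le K\,P(x)Q(z)\qquad\text{for all }k,x,z. \tag{7}
$$

Since $\tau_k$ is an involution, the support of $P\otimes Q$ is invariant under every $\tau_k$. Hence $P$ and $Q$ have the same support, and it is a product set. Restricting to it, we assume that both are strictly positive.

**Two elementary facts.** Let $\ell,\ell'\in[0,1]$.

**(E1)** If $0\le v\le\frac12$ and $(1-\ell)^4\ge1-v$, then $\ell\le v/2$.

Indeed, the convex function $(1-v/2)^4$ is at most $1-v$ at both ends of $[0,\frac12]$, and hence on the whole interval.

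**(E2)** If $0\le\alpha\le\frac12$, $(1-\ell)^4\ge\alpha$ and $(1-\ell')^4\ge1-\alpha$, then $\ell+\ell'\le1-\frac23\alpha^{1/4}$.

Indeed, $\ell\le1-\alpha^{1/4}$, and (E1) gives $\ell'\le\alpha/2\le\alpha^{1/4}/3$.

### A.2 Proof of Theorem 3.1

**Lemma A.1 (Two-point inequality).** *Let $p=1/K$, $0\le x<1<y$ and $\ell,\ell'\in[0,1]$. Suppose that $\alpha,\beta\ge0$ satisfy*

$$
\alpha\le(1-\ell)^4x^p,\qquad \beta\le(1-\ell')^4y^p,\qquad \beta\le\alpha+(\ell+\ell')^4(y+K^2x)^p .
$$

*Then*

$$
\beta-1\le\frac{1-\alpha}{1-x}\cdot\frac{y-1}{K}.
$$

*Proof.* Put $u=1-\alpha$, $\rho=u/(1-x)$ and $s=(y-1)/K$. Concavity gives $y^p\le1+s$ and $u\ge1-x^p\ge p(1-x)$. Thus $\rho\ge\max\{p,u\}$.

Suppose, for a contradiction, that $\beta>1+\rho s$. Since $\beta\le y^p\le1+s$, we have $\rho<1$, which means $x<\alpha$. Using $\log(1+w)\le\sqrt w$,

$$
(y+K^2x)^p\le y^p(1+K^2\alpha)^{1/K}\le y^pe^{\sqrt\alpha}.
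$$

Let $\omega=(u+\rho s)/y^p$. Then $\omega\ge u(1+s)/y^p\ge u$. The third hypothesis gives

$$
\omega<(\ell+\ell')^4e^{\sqrt\alpha}, \tag{8}
$$

and the first two give

$$
(1-\ell)^4\ge\alpha,\qquad (1-\ell')^4>\frac{1+\rho s}{y^p}\ge u. \tag{9}
$$

*Case $\alpha\le\frac12$.* By (9) and (E2),

$$
(\ell+\ell')^4e^{\sqrt\alpha}\le\exp\Big(-\tfrac83\alpha^{1/4}+\alpha^{1/4}\Big)\le e^{-5\alpha/3}\le1-\alpha\le\omega .
$$

The third inequality follows from convexity, because it holds at $\alpha=0$ and $\alpha=\frac12$. This contradicts (8).

*Case $\alpha>\frac12$.* By (9) and (E1), $\ell\le u/2<\frac14$, so $\ell^2\le u/8\le\omega/8$. Let $\xi=\log y^p>0$. Since $\rho\ge1/K$ and $K\ge1$,

$$
\rho s\ge\frac{e^{K\xi}-1}{K^2}\ge\sum_{j\ge2}\frac{\xi^j}{j!}=e^\xi-1-\xi\ge\frac{\xi^2}2 .
$$

It follows that $\omega\ge\xi^2e^{-\xi}/2$ and, by (9), that $(1-\ell')^4\ge1-\xi e^{-\xi}$. As $\xi e^{-\xi}<\frac12$, (E1) gives $\ell'\le\xi e^{-\xi}/2<\frac14$, and so $\ell'^2\le\omega/2$.

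We now have both $(\ell+\ell')^2\le\frac14$ and $(\ell+\ell')^2\le\frac98\omega$. Therefore

$$
(\ell+\ell')^4e^{\sqrt\alpha}\le\frac{9e}{32}\,\omega<\omega,
$$

which again contradicts (8). ∎

*Proof of the theorem.* Put $p=1/K$. We use induction on $d$, for all $L$ and all $K$-comparable pairs at once. For $d=0$, the function is constant and the claim is clear.

Let $d\ge1$. We may assume that $f\ne0$, and we scale it so that $\mathbb E_P|f|=1$.

**Step 1: conditioning.** Let $\pi$ and $\chi$ be the laws of the last coordinate under $P$ and $Q$. Let $P_a$ and $Q_a$ be the conditional laws of the other coordinates, given that the last one equals $a$. By (7), $P_a$ and $Q_b$ are $K$-comparable for all $a,b$.

Take $k=d$ in (7). Summing over the first $d-1$ coordinates of $z$ gives $P(x',b)\chi_a\le KP(x',a)\chi_b$ for all $x',a,b$. Summing also over $x'$ gives $\pi_b\chi_a\le K\pi_a\chi_b$ for all $a,b$. With $\lambda=\min_a\chi_a/\pi_a$, these inequalities imply

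$$
\lambda\pi_a\le\chi_a\le K\lambda\pi_a,\qquad P_b\le K^2P_a. \tag{10}
$$

**Step 2: counting boxes.** Write $f$ as a combination of $L$ boxes, and let $\ell_a$ be the fraction of them whose last side excludes $a$. Let $f_a=f(\cdot,a)$. Then $f_a$ is an $L(1-\ell_a)$-sum, and $f_b-f_a$ is an $L(\ell_a+\ell_b)$-sum.

For functions $g$ of $d-1$ coordinates, define

$$
N(g)=L^{-4}\max_b\mathbb E_{Q_b}|g|^p .
$$

This functional is subadditive, because $p\le1$. Put $N_a=N(f_a)$ and $B_a=\mathbb E_{P_a}|f_a|$, so that $\sum_a\pi_aB_a=1$. By (10),

$$
\mathbb E_{P_b}|f_b-f_a|\le B_b+K^2B_a .
$$

Applying the induction hypothesis to $f_a$ under $P_a$, and to $f_b-f_a$ under $P_b$, yields

$$
N_a\le(1-\ell_a)^4B_a^p,\qquad N_b\le N_a+(\ell_a+\ell_b)^4(B_b+K^2B_a)^p. \tag{11}
$$

**Step 3: averaging.** Since $\mathbb E_Q|f|^p\le L^4\sum_a\chi_aN_a$, it suffices to show that $\sum_a\chi_a(N_a-1)\le0$.

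If $B_a=1$, then $N_a\le1$. If this holds for all $a$, we are done. Otherwise some $B_a$ is less than one, and we set

$$
\rho^*=\min_{a:\,B_a<1}\frac{1-N_a}{1-B_a}>0 .
$$

By definition, $N_a-1\le\rho^*(B_a-1)$ whenever $B_a<1$. By (11) and Lemma A.1, applied with the minimizing $a$, we have $N_b-1\le\rho^*(B_b-1)/K$ whenever $B_b>1$. Using (10),

$$
\begin{aligned}
\sum_a\chi_a(N_a-1)&\le\rho^*\Big[\sum_{B_a<1}\chi_a(B_a-1)+\sum_{B_b>1}\frac{\chi_b}K(B_b-1)\Big]\\
&\le\rho^*\lambda\sum_a\pi_a(B_a-1)=0 .
\end{aligned}
$$

This completes the induction.

**Optimality.** Let $P$ and $Q$ be products of Bernoulli laws with odds $K\eta$ and $\eta$. They are $K$-comparable. For $f=\mathbb 1_{\{0\}}$, we have $\mathbb E_P f=(1+K\eta)^{-d}$ and $\mathbb E_Qf=(1+\eta)^{-d}$. Letting $d\to\infty$ shows that any valid exponent is at most $\log(1+\eta)/\log(1+K\eta)$, which tends to $1/K$ as $\eta\to0$. ∎

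### A.3 Proof of Theorem 3.2

We need a basis that is well conditioned for two norms at once. The construction is Auerbach's determinant argument.

**Lemma A.2.** *Let $E$ be a space of dimension at most $L$ of functions on a finite probability space with positive weights, and let $0<p\le1$. Then $E$ has a basis $(u_i)$ such that every $u=\sum_i\lambda_iu_i$ satisfies*

$$
|\lambda_i|\,\|u_i\|_s\le L^{1/s}\|u\|_s\qquad\text{for all }i\text{ and both }s\in\{p,1\}.
$$

*Proof.* Let $k=\dim E$ and fix $s$. Choose $e_1,\dots,e_k\in E$ with $\|e_i\|_s=1$ that maximize the absolute determinant. By Cramer's rule, the coordinates $a_i$ of any $u$ in this basis satisfy $|a_i|\le\|u\|_s$. Also

$$
\|u\|_s^s\le\sum_i|a_i|^s\le k^{1-s/2}\Big(\sum_ia_i^2\Big)^{s/2}.
$$

Hence the Euclidean norm $|u|_s=(k^{-1}\sum_ia_i^2)^{1/2}$ satisfies $|u|_s\le\|u\|_s\le L^{1/s}|u|_s$.

Two inner products on $E$ have a common orthogonal basis. Take one for $|\cdot|_p$ and $|\cdot|_1$. Then

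$$
|\lambda_i|\,\|u_i\|_s\le L^{1/s}|\lambda_i|\,|u_i|_s\le L^{1/s}|u|_s\le L^{1/s}\|u\|_s . \qquad ∎
$$

*Proof of the theorem.* Put $p=1/K$ and $r=2/(K+1)$. We first show that every $L$-sum $h$ satisfies

$$
\mathbb E_{Q_S}|h|^r\le L^{12}\|h\|_1^r. \tag{12}
$$

Write $h=h(x,y)$, where $x$ collects the coordinates in $S$ and $y$ the others. Norms of functions of $x$ or of $y$ refer to the marginals $P_S$ and $P_{\overline S}$.

For each $x$, the laws $P(\cdot\mid x)$ and $P_{\overline S}$ are $K$-comparable. This follows by summing (7), with $Q=P$ and $k\in\overline S$, over $z_S$. Theorem 3.1 therefore gives

$$
\|h(x,\cdot)\|_p\le L^{4K}\,\mathbb E\big[|h(X)|\;\big|\;X_S=x\big].
$$

Averaging, and repeating the argument with $S$ and $\overline S$ interchanged, we obtain

$$
\mathbb E_{x\sim P_S}\|h(x,\cdot)\|_p\le R,\qquad \mathbb E_{y\sim P_{\overline S}}\|h(\cdot,y)\|_p\le R,\qquad R:=L^{4K}\|h\|_1. \tag{13}
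$$

The matrix $h(x,y)$ has rank at most $L$. Apply Lemma A.2 to its column space and to its row space, and write

$$
h(x,y)=\sum_{i,j}c_{ij}u_i(x)w_j(y).
$$

For each $x$, the lemma with $s=p$ gives

$$
\Big|\sum_ic_{ij}u_i(x)\Big|\,\|w_j\|_p\le L^K\|h(x,\cdot)\|_p .
$$

Average over $x$, use (13), and apply the lemma with $s=1$ to $\sum_ic_{ij}u_i$. This gives the first of the following inequalities, and the second follows by symmetry:

$$
|c_{ij}|\,\|u_i\|_1\|w_j\|_p\le L^{K+1}R,\qquad |c_{ij}|\,\|u_i\|_p\|w_j\|_1\le L^{K+1}R .
$$

Since $1/r=(1+1/p)/2$, Hölder's inequality gives $\|u\|_r\le\|u\|_1^{1/2}\|u\|_p^{1/2}$. Taking the geometric mean of the two inequalities,

$$
|c_{ij}|\,\|u_i\|_r\|w_j\|_r\le L^{K+1}R .
$$

Now $r\le1$, $Q_S=P_S\otimes P_{\overline S}$, and there are at most $L^2$ terms. Therefore

$$
\mathbb E_{Q_S}|h|^r\le L^2(L^{K+1}R)^r=L^{2+(5K+1)r}\|h\|_1^r\le L^{12}\|h\|_1^r .
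$$

This proves (12). Applying it to the $L^2$-sum $h=f^2$ proves (3).

To deduce (4), use (2). If $2r\le1$, combine (3) with $|f|\le B^{1-2r}|f|^{2r}$. If $2r\ge1$, Jensen's inequality gives

$$
\mathbb E_{Q_S}|f|\le(\mathbb E_{Q_S}|f|^{2r})^{1/(2r)}\le L^{24}\|f\|_2 .
$$

**Optimality.** Let $n\ge4$, $D=\lceil\log^2n\rceil$ and $\eta=\log n/((K+1)D)$. Take $2D$ binary features, and let $S=[D]$. Let $P$ be the equal mixture of two product distributions. In the first, the features in $S$ have odds $\eta$ and the others have odds $K\eta$. In the second, the roles are reversed.

All conditional odds lie in $[\eta,K\eta]$, so $P$ has $K$-overlap. Let $A=\{0\}$. The indicator $\mathbb 1_A$ is a tree with $2D+1$ leaves. Using $w-w^2/2\le\log(1+w)\le w$,

$$
P(A)=\big[(1+\eta)(1+K\eta)\big]^{-D}\le\exp\Big(-\log n+\frac{\log^2n}{2D}\Big)\le\frac2n, \tag{14}
$$

$$
\|v_S^{\mathbb 1_A}\|_1=Q_S(A)\ge\tfrac14(1+\eta)^{-2D}\ge\tfrac14n^{-r}. \tag{15}
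$$

Letting $n\to\infty$ shows that the exponent in (3) is optimal and that $\theta_{\rm PD}$ cannot exceed $r$. Small constant functions show that it cannot exceed $\frac12$. ∎

### A.4 Proof of Theorem 3.3

Call a distribution $\nu$ on $\{0,1\}^d$ *$K$-smooth* if flipping one bit changes its mass function by a factor of at most $K$. Marginals and conditionals of a $K$-smooth law are $K$-smooth.

**Lemma A.3.** *Let $\nu$ be $K$-smooth, let $g$ be an $L$-sum on $\{0,1\}^d$, and put $p=1/\kappa$ and $c=c_K$. Then*

$$
\mathbb E_{\rm unif}|g|^p\le L^c(\mathbb E_\nu|g|)^p .
$$

*Proof.* We use induction on $d$, the case $d=0$ being clear. Scale $g\neq0$ so that $\mathbb E_\nu|g|=1$. Let $g_0,g_1$ and $\nu_0,\nu_1$ be the restrictions and conditional laws given the last bit. Label them so that

$$
x:=\mathbb E_{\nu_0}|g_0|\le1\le y:=\mathbb E_{\nu_1}|g_1| .
$$

The odds of the last bit lie in $[1/K,K]$. Hence $y-1\le K(1-x)$, and so $y^p\le(K+1)^p=2$.

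The marginal $\bar\nu$ of the other bits satisfies $\bar\nu(\sigma')\le(K+1)\nu(\sigma',a)$ for both values of $a$. Hence $\mathbb E_{\bar\nu}|g_1-g_0|\le K+1$.

Let $\ell$ and $\ell'$ be the fractions of boxes whose last side excludes $0$ and $1$, respectively. Put $\alpha=L^{-c}\mathbb E_{\rm unif}|g_0|^p$ and $\beta=L^{-c}\mathbb E_{\rm unif}|g_1|^p$. The induction hypothesis and subadditivity give

$$
\alpha\le(1-\ell)^cx^p,\qquad\beta\le(1-\ell')^cy^p,\qquad\beta\le\alpha+2(\ell+\ell')^c .
$$

We must show that $\alpha+\beta\le2$. Suppose not, and put $u=1-\alpha\ge0$. Then $\beta>1+u$, so the third inequality gives $(\ell+\ell')^c>u$. Since $c\ge4$, we also have

$$
(1-\ell)^4\ge\alpha,\qquad(1-\ell')^4\ge\frac{1+u}{y^p}\ge u .
$$

If $\alpha\le\frac12$, then (E2) gives $\ell+\ell'\le1-\frac23\alpha^{1/4}\le u$. Thus $(\ell+\ell')^c\le u$, a contradiction.

If $\alpha>\frac12$, then (E1) gives $\ell\le u/2<\frac14$. From $(1-\ell')^4\ge y^{-p}$ we get $\ell'\le\frac14\log y^p<\frac14$. Moreover,

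$$
\log y^p\le p(y-1)\le Kp(1-x)\le K(1-x^p)\le Ku .
$$

Thus $\ell+\ell'\le\min\{\frac12,\frac12(K+1)u\}$. Since $2^c\ge K+1$, it follows that $(\ell+\ell')^c\le2^{-c}(K+1)u\le u$, again a contradiction. ∎

*Proof of the theorem.* By the symmetry between $X$ and $Z$, we may assume that $t\ge\frac12$.

Let $\sigma$ be uniform on $\{0,1\}^d$ and independent of $(X,Z)$. Obtain $(U,W)$ from $(X,Z)$ by exchanging the coordinates with $\sigma_k=1$. For $s\in\{0,1\}^d$, let $x(s)$ have $k$-th coordinate $U_k$ if $s_k=0$ and $W_k$ otherwise. Then $X=x(\sigma)$ and $Z=x(\mathbf 1-\sigma)$.

Given $(U,W)$, the probability that $\sigma=s$ is proportional to $P(x(s))P(x(\mathbf 1-s))$. By (7), this law is $K$-smooth. Moreover, $g(s)=f(x(s))^2$ is an $L^2$-sum on the cube.

A draw from $H_t$ is $x(\sigma')$, where $\sigma'$ arises from $\sigma$ by flipping each bit with probability $1-t$. Equivalently, choose a set $J$ that contains each index independently with probability $2(1-t)$, and replace $\sigma_J$ by uniform bits.

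Condition on $\mathcal G=(U,W,J,\sigma_{\overline J})$, and apply Lemma A.3 to the bits in $J$:

$$
\mathbb E\big[|f(x(\sigma'))|^{2/\kappa}\mid\mathcal G\big]\le L^{2c_K}\,\mathbb E\big[f(X)^2\mid\mathcal G\big]^{1/\kappa}.
$$

Since $\kappa\ge1$, Jensen's inequality gives (5). As in the proof of (4), it follows that

$$
\mathbb E_{H_t}|f|\le L^{2c_K}B(\|f\|_2/B)^{2\theta_{\rm SH}} .
$$

Fix $k$. Let $I_1(t)$ and $I_0(t)$ be the expectations of $|f(X_{\mathbf S},Z_{\overline{\mathbf S}})|$ when $k$ is forced into and out of $\mathbf S$, respectively. Exchanging $X_k$ and $Z_k$ turns one into the other, so each is at most $K$ times the other. Therefore

$$
I_0+I_1\le(K+1)\min\{I_0,I_1\}\le(K+1)\,\mathbb E_{H_t}|f| .
$$

By (1), $\|\phi_k^f\|_1\le\int_0^1(I_0+I_1)\,dt$, which proves (6). ∎

### A.5 Proof of Theorem 4.1

**Upper bounds.** Let $V$ be the VC dimension of the subgraphs of $\mathcal M_L$. There are at most $4^L$ forest shapes. On $N$ points, each of the fewer than $L$ splits can act in at most $d(N+1)$ ways. Once these are fixed, the predictions are linear in at most $L$ leaf values. By Sauer's lemma, they produce at most $(N+1)^L$ subgraph patterns. Hence

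$$
2^V\le\big(4d(V+1)^2\big)^L,\qquad\text{so}\qquad V\le CL\log(2dL).
$$

We use two standard facts about a class of functions bounded by one whose subgraphs have VC dimension $V$.

1. If $|Y|\le1$ and the class contains $m^*$, then least squares satisfies $\mathbb E\|\hat m-m^*\|_2^2\le CV\log(n)/n$ (Györfi et al., 2002, Theorem 11.5).
2. The supremum over the class of $|n^{-1}\sum_ig(X^{(i)})-\mathbb Eg(X)|$ has expectation at most $C\sqrt{V/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

The difference $\hat m-m^*$ is a $2L$-sum bounded by two. Fact 1, inequality (4) and Jensen's inequality give

$$
\mathbb E\max_S\|v_S^{\hat m}-v_S^{m^*}\|_1\le CL^{24}\varepsilon_n^{\theta_{\rm PD}} .
$$

For all $S$ and $x_S$, the function $z\mapsto\hat m(x_S,z_{\overline S})$ belongs to $\mathcal M_L$. Fact 2 therefore gives

$$
\mathbb E\sup_{S,x}|\hat v_S(x_S)-v_S^{\hat m}(x_S)|\le C\varepsilon_n^{1/2},
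$$

even though the background sample was also used for training.

If $\varepsilon_n\le1$, adding the two bounds proves the claim for PD functions. Otherwise the claim is trivial, because the loss is at most two.

For SHAP values, use (6) in place of (4). By (1), the background error of $\hat\phi_k$ is at most twice the supremum above.

**Lower bounds.** Suppose that $P$ has $K$-overlap, $\mathbb 1_A\in\mathcal M_L$ and $P(A)\le2/n$. Compare $m^*=0$ with $m^*=\mathbb 1_A$, taking $Y=m^*(X)$. With probability at least $(1-2/n)^n\ge\frac1{16}$, no observation falls in $A$, and the two data sets coincide. By the triangle inequality, every estimator of an explanation then has risk at least $\frac1{32}$ times the $L^1$ distance between the two explanations, under one of the two models. In the constructions below, unused features are set to zero.

*PD functions.* The example in (14) and (15) gives the lower bound $n^{-2/(K+1)}/128$. The bound $cn^{-1/2}$ is the usual one for estimating a mean: take $m^*$ constant and $Y\in\{-1,1\}$. Together they give $cn^{-\theta_{\rm PD}}$.

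*SHAP values.* Let $D=\lceil\log n/\log(2+2\sqrt K)\rceil$, which is at most $\lceil\log^2n\rceil$. Take $D$ independent pairs of uniform bits. Within each pair, the bits disagree with probability $1/(1+\sqrt K)$. This distribution has $K$-overlap.

Let $A$ be the event that every pair equals $(0,1)$. Then $P(A)=(2+2\sqrt K)^{-D}\le1/n$, and $\mathbb 1_A$ is a tree with $2D+1$ leaves.

Let $a_l$ and $b_l$ indicate that $X_l$ and $Z_l$, respectively, lie in the $l$-th side of $A$. By (1),

$$
\phi_1^{\mathbb 1_A}(X)=\int_0^1\mathbb E\Big[(a_1-b_1)\prod_{l\ne1}\big(ta_l+(1-t)b_l\big)\,\Big|\,X\Big]dt .
$$

Given $X$, the factor $a_1-b_1$ never changes sign, so

$$
\|\phi_1^{\mathbb 1_A}\|_1=\int_0^1\mathbb E\Big[|a_1-b_1|\prod_{l\ne1}\big(ta_l+(1-t)b_l\big)\Big]dt .
$$

The expectation factors over the pairs. Let $t\in[\frac14,\frac34]$. Each pair that does not contain feature 1 contributes at least $t(1-t)/2\ge\frac3{32}$. The remaining pair contributes at least $\frac1{64}$. Indeed, with probability at least $\frac1{16}$, it equals $(0,0)$ in $X$ and $(1,1)$ in $Z$, and its factor is then $1-t\ge\frac14$. Therefore

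$$
\|\phi_1^{\mathbb 1_A}\|_1\ge\frac1{128}\Big(\frac3{32}\Big)^{D-1}\ge\frac1{128}\,n^{-\log(32/3)/\log(2+2\sqrt K)}\ge\frac1{128}\,n^{-7/\kappa}.
$$

The last step uses $(2+2\sqrt K)^2\ge K+1$ and $2\log_2(32/3)<7$. This proves (ii). ∎
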